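# A Short Proof of the Interlacing Property for the Tuned Preconditioner in Inexact Inverse Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the tuned Cholesky preconditioner of Freitag and Spence for Hermitian eigenvalue problems. When the shifted matrix is nonsingular and the tuned preconditioner is positive definite, their interlacing theorem locates the eigenvalues of the tuned iteration matrix among those of the standard one. We give a short proof, based on the observation that one of these two matrices is an orthogonal compression of the other, bordered by a zero row and column. A single dimension count then covers both signs of the update, both sides of the origin and multiple eigenvalues. For distinct eigenvalues and an update vector with no zero eigencomponent, we recover the strict inequalities, the secular equation and the eigenvector formula. We also give a short proof that the number of MINRES iterations stays bounded for a fixed shift, provided that the tuned preconditioners and their inverses stay bounded and the Rayleigh quotients stay away from the shift.

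**Key words.** Inexact inverse iteration, tuned preconditioner, eigenvalue interlacing, Hermitian matrices.

**AMS subject classifications.** Primary 65F15, Secondary 65F10, 15A42.

## 1 Introduction

Let $\mathbf A\in\mathbb C^{n\times n}$ be Hermitian positive definite, and suppose that a solution of

$$\mathbf A\mathbf x=\lambda\mathbf x,\qquad \mathbf x\neq\mathbf 0,$$

is sought by inverse iteration with a real shift $\sigma$ that is not an eigenvalue. For large sparse $\mathbf A$, the system $(\mathbf A-\sigma\mathbf I)\mathbf y=\mathbf x$ at each outer step can be solved approximately by MINRES, preconditioned with an incomplete Cholesky factorisation $\mathbf L\mathbf L^*$. Freitag & Spence [4] replace $\mathbf L\mathbf L^*$ by a rank-one modification

$$\mathbb L\mathbb L^*=\mathbf L\mathbf L^*+\gamma\mathbf u\mathbf u^*,\qquad \gamma\in\mathbb R\setminus\{0\},\tag{1}$$

which is "tuned" to agree with $\mathbf A$ on the current iterate. With $\mathbf L$ and $\mathbb L$ nonsingular, the standard and tuned iteration matrices are

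$$\mathbf S=\mathbf L^{-1}(\mathbf A-\sigma\mathbf I)\mathbf L^{-*},\qquad \mathbf T=\mathbb L^{-1}(\mathbf A-\sigma\mathbf I)\mathbb L^{-*}.\tag{2}$$

The central result of their analysis [4, Theorems 4.2 and 4.3] is that the spectra of $\mathbf S$ and $\mathbf T$ interlace on each side of the origin. Tuning moves the eigenvalues inwards if $\gamma>0$ and outwards if $\gamma<0$.

The proof in [4] adapts the classical treatment of a diagonal plus rank-one matrix (see [5, Section 8.5]). It derives a secular equation and locates the roots as intersections of a hyperbola with the graph of a rational function. This is done for each sign of $\gamma$, with separate arguments near the origin and at infinity. Degenerate cases then need a deflation by Givens rotations. Secular equations and separation properties for rank-one changes to definite pencils were studied earlier by Elhay, Golub & Ram [2].

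We replace the root location and the deflation by one identity: for $\gamma>0$, the matrix $\mathbf T$ is a compression of $\operatorname{diag}(\mathbf S,0)$. The origin thus becomes an eigenvalue like any other and needs no special treatment. The case $\gamma<0$ is the same statement with the two preconditioners exchanged.

The ingredients are classical. Interlacing for compressions is due to Cauchy and Poincaré (see [7, Section 4.3], and Fisk [3] for another short proof), and we include its proof. Viewing a sum as the restriction of a direct sum is also a known device. It is used, for example, by Zheng, Chen, Liu & Wang [9, Proposition 2.1], who obtain interlacing results by counting inertia. Our contribution is the application to the pair (2), which we have not seen elsewhere.

Section 2 recalls the facts needed about MINRES. Section 3 describes the tuned preconditioner and derives the iteration bound of [4, Theorem 3.1], with its hypotheses made explicit. Section 4, which uses only (1) and (2), proves the interlacing theorem in full. Section 5 contains some closing remarks.

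Throughout, $\|\cdot\|$ is the 2-norm, and results of [4] are numbered as in the preprint of November 2005.

## 2 Preconditioned inexact inverse iteration

We fix one outer step and suppress its index. Let $\mathbf x$ be the current iterate, with $\|\mathbf x\|=1$, and put

$$\lambda=\mathbf x^*\mathbf A\mathbf x>0,\qquad \mathbf r=\mathbf A\mathbf x-\lambda\mathbf x,\qquad \mathbf b=\mathbb L^{-1}\mathbf x.$$

The inner iteration applies MINRES to $\mathbf T\tilde{\mathbf y}=\mathbf b$ with zero starting vector, and the next iterate is $\mathbb L^{-*}\tilde{\mathbf y}$, normalised. Let $\Pi_k$ be the set of polynomials $q$ of degree at most $k$ with $q(0)=1$. By the definition of MINRES, the residual norm after $k$ steps is

$$\rho_k=\min_{q\in\Pi_k}\|q(\mathbf T)\mathbf b\|.\tag{3}$$

As in [4], a constant $C_1>0$ is fixed and the inner iteration stops once

$$\rho_k\le C_1\|\mathbf r\|/\|\mathbb L\|.\tag{4}$$

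We use the standard Chebyshev estimate (see [6, Section 3.1]): for $0<a\le a'$ and each integer $m\ge0$ there is a $c_m\in\Pi_m$ such that

$$\max_{t\in[a,a']}|c_m(t)|\le 2\left(\frac{\sqrt{a'/a}-1}{\sqrt{a'/a}+1}\right)^m\le 2\exp\left(-\frac{2m}{\sqrt{a'/a}}\right).\tag{5}$$

## 3 The tuned preconditioner

### 3.1 Construction

The choice made in [4] is

$$\mathbf u=(\mathbf A-\mathbf L\mathbf L^*)\mathbf x,\qquad \gamma=1/(\mathbf u^*\mathbf x),\qquad \mathbf v=\mathbf L^{-1}\mathbf u,$$

where the real number $\mathbf u^*\mathbf x$ is assumed nonzero. Then (1) is the symmetric rank-one update known from quasi-Newton methods (see the survey [1]), and multiplying it by $\mathbf x$ gives the tuning condition

$$\mathbb L\mathbb L^*\mathbf x=\mathbf A\mathbf x.\tag{6}$$

The right hand side of (1) equals $\mathbf L(\mathbf I+\gamma\mathbf v\mathbf v^*)\mathbf L^*$, so a nonsingular $\mathbb L$ exists exactly when $1+\gamma\mathbf v^*\mathbf v>0$. Condition (24) of [4] also admits equality, but $\mathbf T$ is then undefined.

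The factor used in [4] is $\mathbb L=\mathbf L(\mathbf I+\alpha\mathbf v\mathbf v^*)$, where $\alpha$ is a real root of $2\alpha+\alpha^2\mathbf v^*\mathbf v=\gamma$. Multiplying out shows that it satisfies (1). Our arguments apply to every nonsingular factor.

### 3.2 Consequences for MINRES

The following estimate comes from an identity in the proof of [4, Lemma 3.1], which we rederive.

**Lemma 3.1.** *Assume (6), and set $\theta=(\lambda-\sigma)/\lambda$ and $K=(1+\|\mathbf T\|)\|\mathbb L\|\|\mathbb L^{-1}\|/\lambda$. Then*

$$\|(\mathbf T-\theta\mathbf I)\mathbf b\|\le K\|\mathbf r\|/\|\mathbb L\|.\tag{7}$$

*Proof.* Put $\mathbf s=\mathbb L^{-1}\mathbf r$. By (6), $\mathbb L^*\mathbf x=\lambda\mathbf b+\mathbf s$, and by (2), $\mathbf T\mathbb L^*\mathbf x=(\lambda-\sigma)\mathbf b+\mathbf s$. Hence $\lambda(\mathbf T-\theta\mathbf I)\mathbf b=(\mathbf I-\mathbf T)\mathbf s$, and we take norms. $\square$

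In [4] this identity is followed by eigenvector perturbation theory. For $\theta\ne0$, however, (7) already says that the *first* MINRES step leaves a residual of order $\|\mathbf r\|$, so that only a constant factor remains to be gained. This view of tuning is the one behind the two-phase method of Xue & Elman [8].

**Theorem 3.1** (Number of inner iterations)**.** *Assume (6) and $\lambda\ne\sigma$, and let $\kappa=\|\mathbf T\|\|\mathbf T^{-1}\|$.*

*(a) The test (4) holds for $k=2m+1$ whenever the integer $m\ge0$ satisfies*

$$m\ge\frac{\kappa}{2}\log\frac{2K}{C_1|\theta|}.\tag{8}$$

*(b) Let $\xi_*$ be a simple eigenvalue of $\mathbf T$. Suppose that the other eigenvalues form a nonempty set $\Sigma$, have a common sign, and lie at distance at least $\delta>0$ from $\theta$. Put $\kappa^1=\max_{\Sigma}|\xi|/\min_{\Sigma}|\xi|$ and $G=\max_{\Sigma}|\xi_*-\xi|/|\xi_*|$. Then (4) holds whenever $k\ge1$ and*

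$$k\ge1+\frac{\sqrt{\kappa^1}}{2}\left(\log 2G+\log\frac{K}{\delta C_1}\right).\tag{9}$$

*(c) Let $\sigma$ be fixed, and suppose that $\|\mathbb L\|$, $\|\mathbb L^{-1}\|$ and $|\lambda-\sigma|^{-1}$ stay bounded during the outer iteration. Then the right hand side of (8) is bounded above independently of the outer step. So is that of (9), if $\delta^{-1}$ also stays bounded.*

*Proof.* (a) In (3) take $q(t)=(1-t/\theta)\,c_m(t^2)$, with $c_m$ chosen for the interval $[\|\mathbf T^{-1}\|^{-2},\|\mathbf T\|^2]$. By (5) and (7),

$$\rho_{2m+1}\le 2e^{-2m/\kappa}\,\frac{K}{|\theta|}\,\frac{\|\mathbf r\|}{\|\mathbb L\|},$$

and (8) gives (4).

(b) By (7), the component of $\mathbf b$ in the eigenspaces belonging to $\Sigma$ has norm at most $K\|\mathbf r\|/(\delta\|\mathbb L\|)$. Take $q(t)=(1-t/\xi_*)\,c_{k-1}(\pm t)$, where the sign is that of $\Sigma$ and the interval is $[\min_\Sigma|\xi|,\max_\Sigma|\xi|]$. Then $q(\xi_*)=0$ and $|q|\le2G\exp(-2(k-1)/\sqrt{\kappa^1})$ on $\Sigma$. Thus (9) gives (4).

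(c) We have $\|\mathbf T\|\le\|\mathbb L^{-1}\|^2\|\mathbf A-\sigma\mathbf I\|$ and $\|\mathbf T^{-1}\|\le\|\mathbb L\|^2\|(\mathbf A-\sigma\mathbf I)^{-1}\|$, and $\lambda$ lies between the extreme eigenvalues of $\mathbf A$. Hence $\kappa$, $K$ and $|\theta|^{-1}$ are bounded. Finally, $\kappa^1\le\kappa$ and $G\le1+\kappa$. $\square$

**Remark 3.1.** Inequality (9) is the bound (22) of [4], with the explicit constant $K/\delta$ in place of $C_4$. We have stated two assumptions that are implicit there.

The first is the boundedness in (c). By continuity, it holds from some step onwards if the iterates converge in direction to an eigenvector at which $\mathbf u^*\mathbf x\ne0$ and $1+\gamma\mathbf v^*\mathbf v>0$.

The second is the separation of $\theta$ from $\Sigma$, which expresses that the isolated eigenvalue is the one approximated by $\theta$. If $\lambda<\sigma$ and exactly one eigenvalue of $\mathbf A$ lies below $\sigma$, it is automatic. Indeed, $\mathbf T$ then has exactly one negative eigenvalue $\xi_*$ by Sylvester's inertia theorem, and $\theta<0$, so we may take $\delta=|\theta|$. Part (a) needs no separation and also covers interior eigenvalues.

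## 4 Spectral analysis by compression

In this section $\mathbf A-\sigma\mathbf I$ may be any nonsingular Hermitian matrix, and $\mathbf L,\mathbb L$ any nonsingular matrices related by (1). We write $\mu_1\le\dots\le\mu_n$ for the eigenvalues of $\mathbf S$ and $\xi_1\le\dots\le\xi_n$ for those of $\mathbf T$. By (2), none of them is zero.

To state the theorem in the form given in [4], write $\mathbf S=\mathbf Q\mathbf D\mathbf Q^*$ with $\mathbf Q$ unitary and $\mathbf D=\operatorname{diag}(\mu_1,\dots,\mu_n)$, and set $\mathbf z=\mathbf Q^*\mathbf L^{-1}\mathbf u$. The nonsingular matrix $\mathbf X=\mathbb L^{-1}\mathbf L\mathbf Q$ satisfies $\mathbf X\mathbf D\mathbf X^*=\mathbf T$ and, by (1), $\mathbf X(\mathbf I+\gamma\mathbf z\mathbf z^*)\mathbf X^*=\mathbf I$. So the $\xi_j$ are also the eigenvalues of $\mathbf D\mathbf t=\xi(\mathbf I+\gamma\mathbf z\mathbf z^*)\mathbf t$, that is, of

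$$(\mathbf D-\xi\mathbf I)\mathbf t=\xi\gamma(\mathbf z^*\mathbf t)\,\mathbf z.\tag{10}$$

### 4.1 Interlacing property

Our only tool is the following classical lemma, given with its usual proof.

**Lemma 4.1** (Cauchy)**.** *Let $\mathbf M$ be Hermitian with eigenvalues $\nu_1\le\dots\le\nu_{n+1}$, and let $\mathbf W\in\mathbb C^{n\times(n+1)}$ satisfy $\mathbf W\mathbf W^*=\mathbf I$. Then the eigenvalues $\eta_1\le\dots\le\eta_n$ of $\mathbf W\mathbf M\mathbf W^*$ satisfy $\nu_j\le\eta_j\le\nu_{j+1}$.*

*Proof.* The isometry $\mathbf W^*$ maps the span of orthonormal eigenvectors for $\eta_1,\dots,\eta_j$ onto a $j$-dimensional subspace of $\mathbb C^{n+1}$. Orthonormal eigenvectors of $\mathbf M$ for $\nu_j,\dots,\nu_{n+1}$ span a subspace of dimension $n+2-j$. The two subspaces therefore share a unit vector $\mathbf W^*\mathbf y$, and $\nu_j\le\mathbf y^*\mathbf W\mathbf M\mathbf W^*\mathbf y\le\eta_j$. The same inequality for $-\mathbf M$, with index $n+1-j$, gives $\eta_j\le\nu_{j+1}$. $\square$

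**Theorem 4.1** (Interlacing Property, Freitag & Spence [4])**.** *Let $\mathbf A-\sigma\mathbf I$ be Hermitian and nonsingular, let $\mathbf L$ and $\mathbb L$ be nonsingular and satisfy (1), and let $p$ be the number of negative eigenvalues of $\mathbf S$.*

*(i) If $\gamma>0$, then*

$$\mu_1\le\xi_1\le\dots\le\mu_p\le\xi_p<0<\xi_{p+1}\le\mu_{p+1}\le\dots\le\xi_n\le\mu_n.\tag{11}$$

*If $\gamma<0$, then*

$$\xi_1\le\mu_1\le\dots\le\xi_p\le\mu_p<0<\mu_{p+1}\le\xi_{p+1}\le\dots\le\mu_n\le\xi_n.\tag{12}$$

*For $p=0$ or $p=n$, one half of each chain is absent.*

*(ii) The number $\mu_j$ is an eigenvalue of $\mathbf T$ if and only if it is a multiple eigenvalue of $\mathbf S$ or $z_j=0$.*

*(iii) Suppose that the $\mu_j$ are distinct and that no component of $\mathbf z$ vanishes. Then all inequalities in (i) are strict, every eigenvector of (10) for $\xi_j$ is a multiple of $(\mathbf D-\xi_j\mathbf I)^{-1}\mathbf z$, and $\xi_1,\dots,\xi_n$ are precisely the zeros of*

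$$f(\xi)=1-\xi\gamma\,\mathbf z^*(\mathbf D-\xi\mathbf I)^{-1}\mathbf z.$$

*Proof.* (i) Let $\gamma>0$ and define the $n\times(n+1)$ matrix

$$\mathbf W=\mathbb L^{-1}\begin{bmatrix}\mathbf L&\sqrt\gamma\,\mathbf u\end{bmatrix}.$$

Equations (1) and (2) give

$$\mathbf W\mathbf W^*=\mathbf I,\qquad \mathbf W\begin{bmatrix}\mathbf S&\mathbf 0\\ \mathbf 0&0\end{bmatrix}\mathbf W^*=\mathbb L^{-1}\mathbf L\mathbf S\mathbf L^*\mathbb L^{-*}=\mathbf T.\tag{13}$$

The ordered eigenvalues of the bordered matrix are

$$\mu_1,\ \dots,\ \mu_p,\ 0,\ \mu_{p+1},\ \dots,\ \mu_n.$$

By Lemma 4.1, $\xi_j$ lies between entries $j$ and $j+1$ of this list. Since no $\xi_j$ is zero, this is (11). In particular, $\mathbf S$ and $\mathbf T$ have equally many negative eigenvalues.

If $\gamma<0$, then $\mathbf L\mathbf L^*=\mathbb L\mathbb L^*+|\gamma|\mathbf u\mathbf u^*$. The case just proved, with $\mathbf L$ and $\mathbb L$ exchanged, is (12).

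(ii) If $\mu_j$ is multiple or $z_j=0$, the kernel of $\mathbf D-\mu_j\mathbf I$ contains a nonzero $\mathbf t$ orthogonal to $\mathbf z$. This vector solves (10) with $\xi=\mu_j$.

Conversely, let $\mu_j$ be simple, let $z_j\ne0$, and let $\mathbf t$ solve (10) with $\xi=\mu_j$. Row $j$ reads $0=\mu_j\gamma(\mathbf z^*\mathbf t)z_j$, so $\mathbf z^*\mathbf t=0$. The other rows give $t_k=0$ for $k\ne j$, and then $\mathbf z^*\mathbf t=0$ forces $t_j=0$. So $\mu_j$ is not an eigenvalue of $\mathbf T$.

(iii) By (ii) the two spectra are disjoint, so the inequalities are strict and each $\mathbf D-\xi_j\mathbf I$ is invertible. Multiplying (10) by its inverse gives the form of the eigenvectors. Consequently, a number $\xi\notin\{\mu_1,\dots,\mu_n\}$ is an eigenvalue exactly when $(\mathbf D-\xi\mathbf I)^{-1}\mathbf z$ solves (10). Substituting this vector into (10) gives $f(\xi)\mathbf z=\mathbf 0$, that is, $f(\xi)=0$. $\square$

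**Remark 4.1.** Parts (i) and (iii) contain all three assertions of [4, Theorem 4.2]. Parts (i) and (ii) give [4, Theorem 4.3] and identify exactly which eigenvalues survive tuning. The new step is (13). The algebra in (ii) and (iii) is a rearrangement of the usual argument for rank-one changes, found in [5, Lemma 8.5.2 and Theorem 8.5.3] and in [4].

### 4.2 Example

The following example can be checked by hand.

**Example 4.1.** Let $\mathbf A=\operatorname{diag}(2,4)$ and $\sigma=3$, and let $\mathbf J$ be the $2\times2$ matrix of ones.

(a) For $\mathbf L=\mathbf I$ and $\mathbf x=(3,1)^T/\sqrt{10}$, tuning gives $\gamma=5/6$ and $\mathbb L\mathbb L^*=\mathbf I+\frac34\mathbf J$. The eigenvalues of $\mathbf S$ are $\pm1$. Those of $\mathbf T$ are $\pm\sqrt{2/5}$, and they separate the three numbers $-1,0,1$.

(b) For $\mathbf L=\sqrt5\,\mathbf I$ and $\mathbf x=(1,3)^T/\sqrt{10}$, tuning gives $\gamma=-5/6$ and $\mathbb L\mathbb L^*=5\mathbf I-\frac34\mathbf J$. The eigenvalues of $\mathbf T$ are $\pm\sqrt{2/35}$. Now the eigenvalues $\pm1/5$ of $\mathbf S$ separate the three numbers $-\sqrt{2/35},\,0,\,\sqrt{2/35}$.

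## 5 Conclusions and further remarks

The interlacing pattern found by Freitag & Spence is ordinary Cauchy interlacing once zero is added to one of the two spectra. This explains why the direction of movement reverses at the origin, and it proves their theorem with no analysis of the secular function and no deflation.

The argument also applies to semidefinite updates of higher rank. If $\mathbb L\mathbb L^*=\mathbf L\mathbf L^*+\mathbf U\mathbf U^*$ and $\mathbf U$ has $d$ columns, then $\mathbf W=\mathbb L^{-1}[\mathbf L\ \ \mathbf U]$ compresses $\operatorname{diag}(\mathbf S,\mathbf 0_{d\times d})$ to $\mathbf T$. The dimension count in Lemma 4.1 gives $\nu_j\le\xi_j\le\nu_{j+d}$, where $\nu_1\le\dots\le\nu_{n+d}$ lists the eigenvalues of $\mathbf S$ together with $d$ zeros.

## References

[1] L. Bergamaschi, *A survey of low-rank updates of preconditioners for sequences of symmetric linear systems*, Algorithms, 13 (2020), article 100.

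[2] S. Elhay, G. H. Golub, and Y. M. Ram, *The spectrum of a modified linear pencil*, Computers and Mathematics with Applications, 46 (2003), pp. 1413–1426.

[3] S. Fisk, *A very short proof of Cauchy's interlace theorem for eigenvalues of Hermitian matrices*, American Mathematical Monthly, 112 (2005), p. 118. arXiv:math/0502408.

[4] M. A. Freitag and A. Spence, *A tuned preconditioner for inexact inverse iteration applied to Hermitian eigenvalue problems*, preprint, University of Bath, November 4, 2005. Published version in IMA Journal of Numerical Analysis, 28 (2008), pp. 522–551.

[5] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., Johns Hopkins University Press, Baltimore, 1996.

[6] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, Philadelphia, 1997.

[7] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, Cambridge, 2013.

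[8] F. Xue and H. C. Elman, *Fast inexact subspace iteration for generalized eigenvalue problems with spectral transformation*, Linear Algebra and its Applications, 435 (2011), pp. 601–622.

[9] S.-N. Zheng, X. Chen, L. L. Liu, and Y. Wang, *Inertia indices and eigenvalue inequalities for Hermitian matrices*, 2019. arXiv:1910.01966.
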